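# MINIMAL TIME PROJECTION FOR SEMICONVEX TARGET FUNCTIONS IN HILBERT SPACE: EXACT RADIUS OF SINGLE VALUEDNESS AND EXACT LIPSCHITZ MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a minimal time problem in a Hilbert space with constant convex dynamics and a semiconvex target function that is Lipschitz on its domain. We determine the largest tube around the domain on which the minimal time projection is always single-valued, and the best bound for its Lipschitz modulus at each distance from the domain. This is done in two settings: the unit ball dynamics with a uniformly prox-regular domain, and any uniformly $C^2$-smooth dynamics with a convex domain. The Lipschitz constant $L$ of the target function may be any positive number below the reciprocal of the maximal speed. For the unit ball, a convex domain, and semiconvexity constant $\gamma$, the exact radius is $(1-L^2)^{3/2}/\gamma$. The results extend and sharpen a theorem of Ivanov and Thibault.

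**Key words.** minimal time projection, infimal convolution, semiconvex function, prox-regular set, well-posedness, Lipschitz modulus

**AMS subject classifications.** Primary, 49J52, 49K40; Secondary, 46N10

## 1. Introduction

Let $X$ be a real Hilbert space with $\dim X\ge2$ and closed unit ball $\mathbb B_X$. Let $G\subset X$ be closed, bounded, and convex, with $0\in\operatorname{int}G$. A trajectory starts at $x$, moves with velocities in $-G$, and stops at some point $y$. Its cost is the elapsed time plus $f(y)$, where $f:X\to\mathbb R\cup\{+\infty\}$ is the *target function*. If $\rho$ is the Minkowski gauge of $G$, minimizing this cost amounts to the problem

$$\text{Minimize}\quad \Phi_x(y):=f(y)+\rho(x-y)\quad\text{over } y\in X. \tag{1.1}$$

We write $T_f(x)$ for its value and $\Pi_f(x)$ for its solution set, the *minimal time projection* of $x$.

Ivanov and Thibault [10, Theorem 5.2] proved the following. Let $G=\mathbb B_X$, and let $f$ be proper, lower semicontinuous, and $L$-Lipschitz on $C=\operatorname{dom}f$ with $L\le1/2$. Assume that $f+\frac\gamma2\|\cdot\|^2$ is convex. Then $\Pi_f$ is single-valued on

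$$\Big\{x:\ \gamma\, d_C(x)<\frac{1-L}{2(1+L)}\Big\}, \tag{1.2}$$

where $d_C$ is the distance to $C$. It is also locally $16$-Lipschitz on the part of this set outside $C$.

We show that, for every $L<1$, the mapping $\Pi_f$ is single-valued where $\gamma d_C(x)<(1-L^2)^{3/2}$, and that its Lipschitz modulus there, points of $C$ included, is at most

$$\frac{1-L^2}{(1-L^2)^{3/2}-\gamma d_C(x)}.$$

For $L>0$ neither the radius nor the bound can be improved. This is the common special case of our two main results.

- Theorem 4.4 gives the exact radius and modulus when $G=\mathbb B_X$ and $f$ is a Lipschitz semiconvex function restricted to a uniformly prox-regular, possibly nonconvex, set.
- Theorem 5.3 gives them when the domain is convex and $G$ is any, possibly nonsymmetric, set satisfying the smoothness assumption (H) below.

Nonconvex domains are thus treated only for the ball.

Section 2 fixes the assumptions and reviews earlier work. Section 3 contains a local Lipschitz estimate and a construction of extremal target functions. The two theorems are proved in sections 4 and 5.

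## 2. Preliminaries

Fix $\alpha,\beta>0$ with $\alpha\|u\|\le\rho(u)\le\beta\|u\|$ for all $u$. Throughout the paper we assume:

**(H)** The gauge $\rho$ is twice Fréchet differentiable off the origin, and its Hessian $A(u):=\nabla^2\rho(u)$ is bounded and uniformly continuous on the unit sphere.

In finite dimensions this just means that $\rho$ is $C^2$ off the origin. For $u\neq0$ and $t>0$, homogeneity gives

$$\langle\nabla\rho(u),u\rangle=\rho(u),\quad \alpha\le\|\nabla\rho(u)\|\le\beta,\quad A(tu)=A(u)/t,\quad A(u)u=0 .$$

The ball satisfies (H), with $\alpha=\beta=1$ and

$$A(tp)h=\big(h-\langle p,h\rangle p\big)/t\qquad(\|p\|=1,\ t>0). \tag{2.1}$$

Let $N_C(y)$ be the Clarke normal cone. For $k\ge0$, a nonempty closed set $C$ is *$1/k$-prox-regular* if

$$\langle\nu,v-y\rangle\le\tfrac k2\|v-y\|^2\quad\text{for all } y,v\in C \text{ and all unit } \nu\in N_C(y). \tag{2.2}$$

For $k=0$ this means that $C$ is convex. For $k>0$ it says that $d_C(y+\nu/k)\ge1/k$. In that case every $z$ with $d_C(z)<1/k$ has a nearest point $v\in C$, and $z-v\in N_C(v)$; see [2, 15].

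For $0\le L<\alpha$ and $\gamma,k\ge0$, let $\mathcal F(L,\gamma,k)$ be the class of functions $f$ equal to $g$ on $C$ and to $+\infty$ elsewhere, where

- $C$ is $1/k$-prox-regular;
- $g$ is $L$-Lipschitz on some convex set $D\supset C$, and is $\gamma$-semiconvex there, that is, $g+\frac\gamma2\|\cdot\|^2$ is convex on $D$.

We always write $C=\operatorname{dom}f$. A lower semicontinuous function that is Lipschitz on its domain has a closed domain. So the functions in [10, Theorem 5.2] are exactly those of $\mathcal F(L,\gamma,0)$ with $L\le1/2$.

We call (1.1) *well posed at $x$* if every minimizing sequence converges. Then $\Pi_f(x)$ is a singleton, which we identify with its element. For $x\in C$ we have $\Phi_x(v)\ge\Phi_x(x)+(\alpha-L)\|v-x\|$, so (1.1) is well posed at $x$ and $\Pi_f(x)=x$. Also

$$|\Phi_x(v)-\Phi_{x'}(v)|\le\beta\|x-x'\|\qquad\forall v\in C. \tag{2.3}$$

Hence minimizers for $x_j\to x$ form a minimizing sequence for $x$, and $\Pi_f$ is continuous on any set where (1.1) is well posed. Its *Lipschitz modulus* is

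$$\operatorname{lip}\Pi_f(x):=\limsup_{x',x''\to x,\ x'\ne x''}\frac{\|\Pi_f(x')-\Pi_f(x'')\|}{\|x'-x''\|}.$$

If $G=\mathbb B_X$ and $f$ is constant on $C$, then $\Pi_f$ is the metric projection. The radius $1/k$ and the modulus $1/(1-kd_C(x))$ are then due to Federer [5] in finite dimensions; for Hilbert spaces see Clarke, Stern, and Wolenski [2] and Poliquin, Rockafellar, and Thibault [15]. Ivanov [8] obtained sharp moduli of continuity for metric projections with respect to nonsymmetric norms, and Goncharov and Pereira [6] studied the regularity of the minimal time projection onto a set. For the associated cut locus see [3, 12].

For nonconstant target functions, the works closest to ours besides [10] are those of Goncharov and Pereira [7, 14]. They prove existence and uniqueness of minimizers, and regularity of the value function, near a nonconvex target under geometric conditions on the target and the dynamics. Further well-posedness results are in [9, 11]. To our knowledge, the optimal radius and modulus for nonconstant $f$ have not been determined before.

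## 3. On the local behavior of the minimal time projection

Let $f\in\mathcal F(L,\gamma,k)$ and $y\in C$. A *splitting* of a vector $p$ at $y$ is a representation $p=q+\lambda\nu$ in which $\lambda>0$, $\nu\in N_C(y)$ is a unit vector, $\|q\|\le L$, and

$$f(v)\ge f(y)+\langle q,v-y\rangle-\tfrac\gamma2\|v-y\|^2\qquad\forall v\in C. \tag{3.1}$$

The next two lemmas are forms of the standard optimality and hypomonotonicity conditions.

**Lemma 3.1.** *Let $y$ minimize $f+F$, where $F$ is $C^1$ near $y$. If $p:=-\nabla F(y)$ satisfies $\|p\|>L$, then $p$ has a splitting at $y$. In particular, $\nabla\rho(x-y)$ has a splitting at $y$ whenever $x\notin C$ and $y\in\Pi_f(x)$.*

*Proof.* The function $\tilde g=g+\frac\gamma2\|\cdot-y\|^2$ is convex on $D$ and $(L+\gamma\varepsilon)$-Lipschitz on $D_\varepsilon=D\cap(y+\varepsilon\mathbb B_X)$. Therefore

$$g_\varepsilon(v):=\inf_{w\in D_\varepsilon}\big(\tilde g(w)+(L+\gamma\varepsilon)\|v-w\|\big)$$

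is convex and $(L+\gamma\varepsilon)$-Lipschitz on $X$, and equals $\tilde g$ on $D_\varepsilon$. The point $y$ is a local minimizer of $g_\varepsilon+F$ on $C$. Clarke's necessary condition [1, section 2.4] gives $q_\varepsilon\in\partial g_\varepsilon(y)$ with $p-q_\varepsilon\in N_C(y)$.

The inequality $\langle q_\varepsilon,v-y\rangle\le\tilde g(v)-\tilde g(y)$ holds on $D_\varepsilon$, hence on $D$ by convexity. A weak cluster point $q$ of $q_\varepsilon$ as $\varepsilon\downarrow0$ thus satisfies (3.1), $\|q\|\le L$, and $p-q\in N_C(y)$. Finally, $p\ne q$ because $\|p\|>L$. ∎

**Lemma 3.2.** *Let $p=q+\lambda\nu$ and $p'=q'+\lambda'\nu'$ be splittings at $y$ and at $y'=y+sh$, where $s>0$, $\|h\|=1$, and $\lambda\ge\lambda'$. Then*

$$\langle p'-p,h\rangle\ge-(\gamma+k\lambda)s,\qquad \lambda|\langle\nu,h\rangle|\le\|p'-p\|+(\gamma+k\lambda)s. \tag{3.2}$$

*Proof.* Adding the two inequalities (3.1) gives $\langle q'-q,h\rangle\ge-\gamma s$. By (2.2), $\langle\nu',h\rangle\ge-ks/2$. Hence

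$$\langle p'-p,h\rangle\ge-(\gamma+k\lambda/2)s-\lambda\langle\nu,h\rangle .$$

Together with $\langle\nu,h\rangle\le ks/2$, this yields both assertions. ∎

**Proposition 3.3.** *Let (1.1) be well posed on $U=\{d_C<R\}$, where $0<R\le+\infty$. Let $K:[0,R)\to[1,\infty)$ be continuous and nondecreasing. Suppose that for each $d\in(0,R)$ there is $\sigma>0$ such that*

$$\Delta:=\langle A(x-y)h,h\rangle-\gamma-k\lambda\ge\sigma\quad\text{and}\quad\|A(x-y)h\|\le K(d)\Delta \tag{3.3}$$

*whenever $0<d_C(x)\le d$, $y=\Pi_f(x)$, $q+\lambda\nu$ is a splitting of $\nabla\rho(x-y)$ at $y$, and $h\perp\nu$ is a unit vector.*

*Then $\operatorname{lip}\Pi_f(x)\le K(d_C(x))$ on $U$. For $d<R$, the mapping $\Pi_f$ is $K(d)$-Lipschitz on every convex subset of $\{d_C\le d\}$.*

*Proof.* Let $x\in U\setminus C$ and $d_C(x)<d<R$. Take $x_j,x_j'\to x$ with distinct projections $y_j$ and $y'_j=y_j+s_jh_j$, where $s_j>0$ and $\|h_j\|=1$. Both projections tend to $\Pi_f(x)$. Choose splittings of $p_j=\nabla\rho(x_j-y_j)$ and $p_j'=\nabla\rho(x'_j-y'_j)$. Exchanging the two points if necessary, assume $\lambda_j\ge\lambda'_j$.

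Since $\alpha-L\le\lambda_j\le\beta+L$, the second inequality in (3.2) gives $\langle\nu_j,h_j\rangle\to0$. So there are unit vectors $\tilde h_j\perp\nu_j$ with $\tilde h_j-h_j\to0$. Let $\Delta_j$ be the number in (3.3) associated with $x_j$ and $\tilde h_j$. Continuity of $A$ gives

$$p_j'-p_j=A(x_j-y_j)(x_j'-x_j-s_jh_j)+o\big(\|x_j'-x_j\|+s_j\big).$$

Inserting this in the first inequality of (3.2) and using (3.3), we obtain

$$(\Delta_j-o(1))\,s_j\le\big(K(d)\Delta_j+o(1)\big)\|x'_j-x_j\|.$$

As $\Delta_j\ge\sigma$, it follows that $\operatorname{lip}\Pi_f(x)\le K(d)$. Letting $d\downarrow d_C(x)$ proves the bound at $x$.

Now take a segment $[x,x']\subset\{d_C\le d\}$. If it misses $C$, the local bound gives $\|\Pi_f(x)-\Pi_f(x')\|\le K(d)\|x-x'\|$. Otherwise, let $z$ and $z'$ be its first and last points in $C$. The same estimate holds for the pairs $(x,z)$ and $(z',x')$ by continuity. It holds for $(z,z')$ because $\Pi_f$ fixes both points and $K\ge1$. Adding the three estimates proves the last assertion. Applying it to small balls centered at $x\in C$ gives $\operatorname{lip}\Pi_f(x)\le K(0)$. ∎

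The following construction supplies all our extremal examples.

**Proposition 3.4.** *Let $\nu,h$ be orthonormal and let $S=\{v:\langle\nu,v\rangle=\frac k2\|v\|^2\}$. Let $x\ne0$ satisfy $\nabla\rho(x)=q+\lambda\nu$ with $\|q\|<L$. Assume that, for some $L_1<L$,*

$$\rho(x-v)\ge\rho(x)-L_1\|v\|\qquad\forall v\in S. \tag{3.4}$$

*Suppose that $\Delta:=\langle A(x)h,h\rangle-\gamma-k\lambda\neq0$. Then there is $f\in\mathcal F(L,\gamma,k)$ with domain $S$ such that:*

(a) *if $\Delta<0$, the set $\Pi_f(x)$ contains an arc;*

(b) *if $\Delta>0$, the mapping $\Pi_f$ is single-valued near $x$ and $\operatorname{lip}\Pi_f(x)=\|A(x)h\|/\Delta$.*

*Proof.* The set $S$ is a sphere of radius $1/k$ or a hyperplane, so it is $1/k$-prox-regular. Near $0$ it consists of the points $w+e(\|w\|)\nu$ with $w\perp\nu$, where $e(s)=ks^2/(1+\sqrt{1-k^2s^2})$. Put

$$y(s)=sh+e(s)\nu,\qquad\varphi(s,x')=\langle q,y(s)\rangle+\rho(x'-y(s)).$$

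At $(0,x)$ we have $\varphi_s=0$, $\varphi_{ss}=\Delta+\gamma$, and $\nabla_{x'}\varphi_s=-A(x)h$.

Let $\varepsilon=(L-\|q\|)/2$. For small $s$ define $\chi(s)=\varphi(0,x)-\varphi(s,x)$ in case (a), and $\chi(s)=-\gamma s^2/2$ in case (b). On some interval $[-\delta_0,\delta_0]$ we have $|\chi'|\le\varepsilon$ and $\chi''\ge-\gamma$. Outside this interval, continue $\chi$ affinely as a $C^1$ function. If $P$ is the orthogonal projection onto $\{\nu,h\}^\perp$, then

$$g_0(v)=\langle q,v\rangle+\chi(\langle h,v\rangle)+\varepsilon\|Pv\|$$

is $L$-Lipschitz and $\gamma$-semiconvex on $X$.

For $v\in S$ near $0$ and $s=\langle h,v\rangle$, we have $v-y(s)=Pv+O(\|Pv\|^2)\nu$. The gradient of $v\mapsto\langle q,v\rangle+\rho(x'-v)$ tends to $-\lambda\nu$ as $(v,x')\to(0,x)$. Hence there is $\delta\in(0,\delta_0]$ such that

$$g_0(v)+\rho(x'-v)\ge\varphi(s,x')+\chi(s)+\tfrac\varepsilon2\|Pv\| \tag{3.5}$$

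for $v\in S$ with $\|v\|\le\delta$ and for $\|x'-x\|\le\delta$. In case (b), take $\delta$ so small that $\varphi(\cdot,x')+\chi$ is also strictly convex on $[-\delta,\delta]$ for these $x'$.

Put $\eta=(L-L_1)\delta/2$ and $g=\max\{g_0,\ L\|\cdot\|-\eta\}$. Let $f=g$ on $S$ and $f=+\infty$ elsewhere. Then $f\in\mathcal F(L,\gamma,k)$, and $g=g_0$ near $0$. By (3.4), $\Phi_x(v)>\Phi_x(0)+\eta$ for $v\in S$ with $\|v\|>\delta$. By (2.3), such points can be discarded in minimizing $\Phi_{x'}$ for $x'$ near $x$.

In case (a), (3.5) gives $\Phi_x\ge\rho(x)$, with equality at $y(s)$ for all small $s$.

In case (b), the implicit function theorem gives a $C^1$ minimizer $s(x')$ of $\varphi(\cdot,x')+\chi$ with $s(x)=0$ and $\nabla s(x)=A(x)h/\Delta$. By (3.5), $\Pi_f(x')=y(s(x'))$ for $x'$ near $x$. Since $\|y'(0)\|=1$, the assertion follows. ∎

## 4. The unit ball dynamics and prox-regular domains

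In this section $G=\mathbb B_X$ and $0\le L<1$. Put $c_0=\sqrt{1-L^2}$ and, for $c\in[c_0,1]$,

$$m(c)=\sqrt{c^2-c_0^2},\qquad\kappa(c)=\gamma+k\big(c+m(c)\big).$$

If $\gamma=k=0$, let $R=+\infty$. Otherwise put $t^*(c)=c^2/\kappa(c)$, and let $R=R(L,\gamma,k)$ be the smallest positive root of

$$R(2-kR)=\min_{c_0\le c\le1}t^*(c)\big(2c-kt^*(c)\big). \tag{4.1}$$

Below, $c$ is the cosine of the angle between an optimal trajectory and a normal to $C$. The number $t^*(c)$ is a focal distance, of the form given by the classical Coddington equation of geometrical optics.

Since $kt^*(c)\le c$, the minimum in (4.1) is positive. Taking $c=c_0$ shows that $k$ times this minimum is at most $c_0^2$. So the root exists and

$$kR\le1-L. \tag{4.2}$$

The substitution $c^2=1-\theta L^2$, $\theta\in[0,1]$, shows that $R$ is continuous in $L$.

The function $t\mapsto t(2c-kt)$ is increasing on $\{t\ge0:kt\le c\}$. For $0\le d<R$ it takes the value $d(2-kd)$ on this set at

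$$\tau(c,d)=\frac{d(2-kd)}{c+\sqrt{c^2-kd(2-kd)}} .$$

By (4.1), $\kappa(c)\tau(c,d)<c^2$. Consequently

$$K(d):=\max_{c_0\le c\le1}\frac{c}{c^2-\kappa(c)\tau(c,d)} \tag{4.3}$$

is finite, continuous, nondecreasing, and at least $1$ on $[0,R)$. Likewise, for $0<d<R$,

$$\sigma(d):=\min_{c_0\le c\le 1}\Big(\frac{c^2}{\tau(c,d)}-\kappa(c)\Big)>0.$$

Three lemmas precede the theorem.

**Lemma 4.1.** *Let $p,\nu$ be unit vectors with $c=\langle p,\nu\rangle>0$, and let $t>0$ satisfy $kt\le c$. If $\langle\nu,w\rangle\le\frac k2\|w\|^2$, then $\|tp-w\|\ge t-\sqrt{1-c^2}\,\|w\|$.*

*Proof.* With $s=\|w\|$ we have $\langle p,w\rangle\le\frac{ck}2s^2+\sqrt{1-c^2}\,s$. Therefore

$$\|tp-w\|^2\ge t^2-2t\sqrt{1-c^2}\,s+(1-ktc)s^2\ge\big(t-\sqrt{1-c^2}\,s\big)^2. \qquad ∎$$

The second lemma bounds the length of an optimal trajectory. First-order conditions alone would allow a long trajectory ending on a remote part of $C$, so global minimality has to be used.

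**Lemma 4.2.** *Let $f\in\mathcal F(L,\gamma,k)$, $0<d_C(x)\le d<R$, $y\in\Pi_f(x)$, and $t=\|x-y\|$. Let $q+\lambda\nu$ be a splitting of $p=(x-y)/t$ at $y$, and put $c=\langle p,\nu\rangle$. Then*

$$c\ge c_0,\qquad\gamma+k\lambda\le\kappa(c),\qquad kt\le c_0,\qquad t\le\tau(c,d).$$

*Proof.* The inequality $\|p-\lambda\nu\|\le L$ reads $\lambda^2-2c\lambda+c_0^2\le0$. As $\lambda>0$, it gives $c\ge c_0$ and $\lambda\le c+m(c)$. This proves the first two assertions.

For the third, assume $k>0$. Minimality of $y$ implies

$$t\le\|x-v\|+L\|y-v\|\qquad\forall v\in C. \tag{4.4}$$

We use only (4.4), prox-regularity, and the inequality $kd<1-L$ from (4.2). After a dilation we may therefore take $k=1$. If $L=0$, then $t\le d<1=c_0$.

Let $L>0$ and suppose that $t>c_0$. Define

$$\theta=\frac{L^2c_0^2}{t^2-c_0^4}\in(0,1),\qquad a=\theta+(1-\theta)L^2,\qquad z=(1-\theta)x+\theta y.$$

Then $\theta t^2=c_0^2a$ and $1-a=(1-\theta)c_0^2$, so $\theta(1-\theta)t^2=a(1-a)$. It follows that

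$$(1-\theta)\|x-v\|^2+\theta\|y-v\|^2=\|z-v\|^2+a(1-a)\qquad\forall v\in X. \tag{4.5}$$

For $v\in C$, (4.4) and the Cauchy–Schwarz inequality yield

$$t^2\le\Big(\frac1{1-\theta}+\frac{L^2}\theta\Big)\big(\|z-v\|^2+a(1-a)\big)=\frac{t^2}{1-a}\big(\|z-v\|^2+a(1-a)\big).$$

Thus $d_C(z)\ge1-a>0$.

There is a point $\hat z$ with $d_C(\hat z)\ge1$ and $\|z-\hat z\|\le a$. Indeed, take $\hat z=z$ if $d_C(z)\ge1$. Otherwise take $\hat z=v+(z-v)/\|z-v\|$, where $v$ is the point of $C$ nearest to $z$. Now $\|x-\hat z\|\ge1-d>L$ and $\|y-\hat z\|\ge1$, so (4.5) gives

$$a=(1-\theta)L^2+\theta<\|z-\hat z\|^2+a(1-a)\le a.$$

This contradiction proves the third assertion.

We return to the original scale. If $k>0$, then $d_C(y+\nu/k)\ge1/k$ gives $\|ktp-\nu\|\ge1-kd$. Squaring, we get $t(2c-kt)\le d(2-kd)$. For $k=0$ this inequality reads $\langle\nu,x-y\rangle\le d$ and follows from (2.2). Since $kt\le c$, we conclude that $t\le\tau(c,d)$. ∎

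**Lemma 4.3.** *Under the assumptions of Lemma 4.2,*

$$\Phi_x(v)\ge\Phi_x(y)+\tfrac12\sigma(d)\|v-y\|^2\quad\text{for all } v\in C \text{ with }\|x-v\|\le\|x-y\|.$$

*Proof.* Put $w=v-y$, $s=\|w\|$, and $b=t-\|x-v\|\ge0$. Lemmas 4.1 and 4.2 give $b^2\le(1-c^2)s^2$. Expanding $\|tp-w\|^2=(t-b)^2$, we find

$$\langle p,w\rangle-b=\frac{s^2-b^2}{2t}\ge\frac{c^2s^2}{2\tau(c,d)}.$$

By (2.2) and (3.1), $f(v)-f(y)\ge\langle p,w\rangle-\frac12\kappa(c)s^2$. Since $\Phi_x(v)-\Phi_x(y)=f(v)-f(y)-b$, the result follows. ∎

**Theorem 4.4.** *Let $G=\mathbb B_X$, $0\le L<1$, and $\gamma,k\ge0$. Define $R$ and $K$ by (4.1) and (4.3), with $R=+\infty$ if $\gamma=k=0$.*

(a) *For every $f\in\mathcal F(L,\gamma,k)$, problem (1.1) is well posed on $U=\{d_C<R\}$. In particular, $\Pi_f$ is single-valued on $U$.*

(b) *For every such $f$, one has $\operatorname{lip}\Pi_f(x)\le K(d_C(x))$ on $U$. For $d<R$, the mapping $\Pi_f$ is $K(d)$-Lipschitz on each convex subset of $\{d_C\le d\}$.*

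(c) *If $L>0$, both $R$ and $K$ are exact. For each $R'>R$ there are $f\in\mathcal F(L,\gamma,k)$ and $x$ with $d_C(x)<R'$ such that $\Pi_f(x)$ contains an arc. For $0<d<R$,*

$$K(d)=\sup\{\operatorname{lip}\Pi_f(x):\ f\in\mathcal F(L,\gamma,k),\ d_C(x)=d\}.$$

*Proof.* (a) Let $0<d=d_C(x)<R$. Choose $L'\in(L,1)$ with $d<R(L',\gamma,k)$, and let $\sigma'$ be the number $\sigma(d)$ computed for $L'$. Let $\Phi_x(v_j)\le T_f(x)+\varepsilon_j^2$, where $0<\varepsilon_j\to0$. Ekeland's principle [4] gives $y_j\in C$ such that

$$\|y_j-v_j\|\le\varepsilon_j,\qquad\Phi_x(y_j)\le\Phi_x(v_j),\qquad y_j\in\Pi_{f_j}(x),$$

where $f_j=f+\varepsilon_j\|\cdot-y_j\|$. For large $j$ we have $f_j\in\mathcal F(L',\gamma,k)$.

Given two large indices, name them $i,j$ so that $\|x-y_i\|\le\|x-y_j\|$. Lemma 4.3, applied to $f_j$ at $y_j$, gives

$$\tfrac12\sigma'\|y_i-y_j\|^2\le\varepsilon_i^2+\varepsilon_j\|y_i-y_j\|.$$

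So $(y_j)$ is a Cauchy sequence, and $(v_j)$ converges.

(b) We verify (3.3) in the notation of Lemma 4.2. For a unit vector $h\perp\nu$, put $\omega=\sqrt{1-\langle p,h\rangle^2}$, so that $\omega\ge c$. By (2.1), $\|A(x-y)h\|=\omega/t$ and $\Delta\ge\omega^2/t-\kappa(c)\ge\sigma(d)$. Moreover,

$$\frac{\Delta}{\|A(x-y)h\|}\ge\omega-\frac{t\kappa(c)}\omega\ge c-\frac{\tau(c,d)\kappa(c)}c\ge\frac1{K(d)}.$$

Proposition 3.3 now gives (b).

(c) Fix orthonormal $\nu,h$. For $c\in(c_0,1]$, $\mu\in(0,m(c))$, and $t>0$ with $kt\le c$, put

$$x=t\big(c\nu+\sqrt{1-c^2}\,h\big),\qquad q=\sqrt{1-c^2}\,h-\mu\nu,\qquad\lambda=c+\mu.$$

Then $x/t=q+\lambda\nu$ and $\|q\|<L$. Lemma 4.1 gives (3.4) with $L_1=\sqrt{1-c^2}<L$. In the notation of Proposition 3.4,

$$\|A(x)h\|=c/t,\qquad\Delta=c^2/t-\gamma-k(c+\mu).$$

The distance $d=d_S(x)$ is determined by $kd\le1$ and $d(2-kd)=t(2c-kt)$.

Suppose $R<\infty$. The number $t_0=c^2/(\gamma+k(c+\mu))$ satisfies $kt_0<c$, so we may take $t$ slightly larger than $t_0$. Then $\Delta<0$, and Proposition 3.4(a) gives an arc of minimizers. As $t\downarrow t_0$, $\mu\uparrow m(c)$, and $c$ tends to a minimizer in (4.1), the distance $d_S(x)$ tends to $R$.

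Finally, given $d\in(0,R)$, take $t=\tau(c,d)$. Then $d_S(x)=d$ and $\Delta>0$. Proposition 3.4(b) gives the modulus

$$\frac{c}{c^2-(\gamma+k(c+\mu))\,\tau(c,d)},$$

whose supremum over $c$ and $\mu$ is $K(d)$. ∎

Two special cases have a simple closed form.

**Corollary 4.5.** *Let $G=\mathbb B_X$, $L<1$, and $f\in\mathcal F(L,\gamma,0)$. If $d\ge0$ and $\gamma d<(1-L^2)^{3/2}$, then $\Pi_f$ is single-valued on $\{d_C\le d\}$ and Lipschitz on this whole set with constant*

$$\frac{1-L^2}{(1-L^2)^{3/2}-\gamma d}.$$

*If $L\le1/2$, then $\Pi_f$ is $2$-Lipschitz on the whole set (1.2).*

*Proof.* For $k=0$ we have $\kappa(c)=\gamma$ and $\tau(c,d)=d/c$. The extrema in (4.1) and (4.3) are attained at $c_0$, and $\{d_C\le d\}$ is convex. If $2\gamma d<(1-L)/(1+L)$, then

$$c_0-\frac{\gamma d}{c_0^2}>\sqrt{1-L^2}-\frac1{2(1+L)^2}.$$

The right-hand side is concave in $L$ and is at least $1/2$ at $L=0$ and $L=1/2$. So $d<R$ and $K(d)\le2$. ∎

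For example, when $L=1/2$ the radius $1/(6\gamma)$ in (1.2) becomes $3\sqrt3/(8\gamma)$.

**Corollary 4.6.** *Let $G=\mathbb B_X$, and let $f$ be the restriction of a convex $L$-Lipschitz function to an $r$-prox-regular set $C$, where $L<1$ and $r<\infty$. Then $\Pi_f$ is single-valued and locally Lipschitz on $\{d_C<(1-L)r\}$. For $L>0$ this radius is exact.*

*Proof.* Take $\gamma=0$ and $k=1/r$. Then $c-kt^*(c)=cm(c)/(c+m(c))$ lies in $[0,m(c)]$. Hence

$$kt^*(c)\big(2c-kt^*(c)\big)=c^2-\big(c-kt^*(c)\big)^2\ge c_0^2,$$

with equality at $c_0$. So $kR=1-L$. ∎

For $L=\gamma=0$, Theorem 4.4 returns the classical values $R=1/k$ and $K(d)=1/(1-kd)$.

## 5. Smooth dynamics and convex domains

Now $G$ is any set satisfying (H), $0\le L<\alpha$, and $k=0$. Let $\mathcal T_L$ be the set of triples $(u,\nu,h)$ such that

$$\nu,h\text{ are orthonormal},\qquad\langle\nu,u\rangle=1,\qquad\operatorname{dist}(\nabla\rho(u),\mathbb R\nu)\le L.$$

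Define

$$\Theta(L)=\inf_{\mathcal T_L}\langle A(u)h,h\rangle,\qquad K_L(d)=\sup_{\mathcal T_L}\frac{\|A(u)h\|}{\langle A(u)h,h\rangle-\gamma d}, \tag{5.1}$$

the latter for $d\geq 0$ with $\gamma d<\Theta(L)$. On $\mathcal T_L$ we have $\|u\|\ge1$, so $A(u)$ is bounded. Hence $K_L$ is finite, continuous, nondecreasing, and at least $1$.

The triples in $\mathcal T_0$ are those of the form $(\|p\|w,\,p/\|p\|,\,h)$, where $\rho(w)=1$, $p=\nabla\rho(w)$, and $h\perp p$ is a unit vector. Thus $\Theta(0)$ is the infimum of the normal curvatures $\langle A(w)h,h\rangle/\|p\|$ of the boundary of $G$.

**Lemma 5.1.** *One has $(1-L/\alpha)^3\Theta(0)\le\Theta(L)\le\Theta(0)$, and $\Theta$ is continuous on $[0,\alpha)$. If $L>0$ and $\gamma d<\Theta(L)$, then $K_{L_1}(d)\to K_L(d)$ as $L_1\uparrow L$.*

*Proof.* The sets $\mathcal T_L$ increase with $L$, which gives the upper bound. Let $(u,\nu,h)\in\mathcal T_L$ and write $p=\nabla\rho(u)=q+\lambda\nu$ with $q\perp\nu$. Then $\|q\|\le L$ and $\lambda=\rho(u)-\langle q,u\rangle$, so

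$$\alpha-L\le(\alpha-L)\|u\|\le(1-L/\alpha)\rho(u)\le\lambda\le\|p\|\le\beta. \tag{5.2}$$

The vector $h'=h-\langle p,h\rangle u/\rho(u)$ is orthogonal to $p$ and has norm at least $1-L/\alpha$. Since $A(u)u=0$,

$$\langle A(u)h,h\rangle=\langle A(u)h',h'\rangle\ge\Theta(0)\frac{\|p\|}{\rho(u)}\|h'\|^2\ge(1-L/\alpha)^3\Theta(0).$$

Next let $0\le L_1<L$ and put $n=\lambda\nu+(1-L_1/L)q$. Then $\|p-n\|\le L_1$ and $\|n-\lambda\nu\|\le L-L_1$. For small $L-L_1$, put $\tilde\nu=n/\|n\|$ and $\tilde u=u/\langle\tilde\nu,u\rangle$, and let $\tilde h$ be the normalized projection of $h$ onto $\tilde\nu^\perp$. Then $(\tilde u,\tilde\nu,\tilde h)\in\mathcal T_{L_1}$.

By (5.2) and homogeneity, $\|\tilde h-h\|$ and $\|A(\tilde u)-A(u)\|$ are $O(L-L_1)$. This estimate is uniform over the triples and over $L$ bounded away from $\alpha$. Both continuity assertions follow. ∎

Let $f\in\mathcal F(L,\gamma,0)$ and $0<d_C(x)\le d$. Call $y\in C$ *$\xi$-stationary* if $\nabla\rho(x-y)+\xi$ has a splitting $q+\lambda\nu$ at $y$. Suppose that this holds with $\|\xi\|\le L'-L$, where $L\le L'<\alpha$. Then $\lambda\ge\alpha-L'$, and $\delta:=\langle\nu,x-y\rangle$ satisfies

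$$\lambda\delta=\rho(x-y)-\langle q-\xi,x-y\rangle>0.$$

Convexity of $C$ gives $\delta\le d$. With $u=(x-y)/\delta$, we therefore have, for every unit $h\perp\nu$,

$$(u,\nu,h)\in\mathcal T_{L'},\qquad A(x-y)=A(u)/\delta,\qquad0<\delta\le d. \tag{5.3}$$

**Lemma 5.2.** *Let $f\in\mathcal F(L,\gamma,0)$, $d=d_C(x)>0$, and $\gamma d<\Theta(L)$. There are $\varepsilon\in(0,\alpha-L)$ and $\sigma>0$ such that*

$$\langle\xi'-\xi,y'-y\rangle\ge\sigma\|y'-y\|^2 \tag{5.4}$$

*whenever $y$ is $\xi$-stationary, $y'$ is $\xi'$-stationary, and $\|\xi\|,\|\xi'\|,\|y'-y\|\le\varepsilon$.*

*Proof.* By Lemma 5.1, choose $L'\in(L,\alpha)$ with $2\sigma:=\Theta(L')/d-\gamma>0$. Let $\varepsilon\le L'-L$. Write $y'=y+sh$ with $s>0$ and $\|h\|=1$, and assume by symmetry that $\lambda\ge\lambda'$. Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in $y,y',\xi,\xi'$.

The Hessian $A$ is bounded and uniformly continuous on $\{\|u\|\ge d\}$, which contains the convex set $x-C$. Hence

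$$\nabla\rho(x-y')-\nabla\rho(x-y)=-s\big(A(x-y)h+o(1)\big).$$

Lemma 3.2 then gives $\langle\nu,h\rangle=o(1)$ and

$$\langle\xi'-\xi,h\rangle\ge\big(\langle A(x-y)h,h\rangle-\gamma-o(1)\big)s.$$

Applying (5.3) to the normalized projection of $h$ onto $\nu^\perp$, we get $\langle A(x-y)h,h\rangle\ge\Theta(L')/d-o(1)$. So (5.4) holds for small $\varepsilon$. ∎

To pass from this local property to uniqueness, we use the familiar mountain pass idea that two strict local minima force a critical point of another kind. Since no compactness is available, we implement it through the basins of attraction of the proximal point iteration.

**Theorem 5.3.** *Assume* (H), *$0\le L<\alpha$, and $\gamma\ge0$. Define $\Theta$ and $K_L$ by (5.1).*

(a) *For every $f\in\mathcal F(L,\gamma,0)$, problem (1.1) is well posed on $U=\{x:\gamma d_C(x)<\Theta(L)\}$.*

(b) *For every such $f$, one has $\operatorname{lip}\Pi_f(x)\le K_L(d_C(x))$ on $U$. If $\gamma d<\Theta(L)$, then $\Pi_f$ is $K_L(d)$-Lipschitz on $\{d_C\le d\}$.*

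(c) *Let $L>0$ and $d>0$. If $\gamma d>\Theta(L)$, there are $f\in\mathcal F(L,\gamma,0)$ and $x$ with $d_C(x)=d$ such that $\Pi_f(x)$ contains an arc. If $\gamma d<\Theta(L)$, then*

$$K_L(d)=\sup\{\operatorname{lip}\Pi_f(x):\ f\in\mathcal F(L,\gamma,0),\ d_C(x)=d\}.$$

*Proof.* (a) Fix $x\in U\setminus C$, take $\varepsilon,\sigma$ from Lemma 5.2, and put $M=\gamma+1$. For $v\in C$, let $Jv$ be the minimizer of $\Phi_x+\frac M2\|\cdot-v\|^2$. It is the value at $Mv$ of the proximal mapping of the proper lower semicontinuous convex function $\Phi_x+\frac\gamma2\|\cdot\|^2$. That mapping is everywhere defined and nonexpansive [13], so $J:C\to C$ is well defined and continuous. Moreover,

$$\Phi_x(Jv)+\tfrac M2\|Jv-v\|^2\le\Phi_x(v). \tag{5.5}$$

By Lemma 3.1, the point $Jv$ is $M(v-Jv)$-stationary whenever $M\|v-Jv\|\le\varepsilon$.

Let $v_j=J^jv$. Choose $\eta_0>0$ with $M\eta_0\le\varepsilon$ and $(1+2M/\sigma)\eta_0\le\varepsilon$. We claim that if $\|v_{j+1}-v_j\|\le\eta\le\eta_0$ for all $j\ge N$, then

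$$\|v_j-v_{N+1}\|\le2M\eta/\sigma\qquad\forall j>N. \tag{5.6}$$

This is trivial for $j=N+1$. If it holds for $j$, then $\|v_{j+1}-v_{N+1}\|\le\varepsilon$, and (5.4) gives it for $j+1$.

Since $L<\alpha$, the function $\Phi_x$ is bounded below. So (5.5) implies $\|v_{j+1}-v_j\|\to0$. By (5.6), every orbit is a Cauchy sequence, and its limit is a fixed point of $J$.

Let $\bar y$ be a fixed point; it is $0$-stationary. For $v\in C$ near $\bar y$, continuity of $J$ allows us to apply (5.4):

$$M\langle v-Jv,Jv-\bar y\rangle\ge\sigma\|Jv-\bar y\|^2.$$

Thus $\|Jv-\bar y\|\le\frac M{M+\sigma}\|v-\bar y\|$. So $\bar y$ attracts a neighborhood of itself in $C$, and by continuity of $J$ its basin of attraction is open in $C$. These basins partition the connected set $C$. Hence there is exactly one fixed point $\bar y$, and it attracts every orbit. By (5.5), it minimizes $\Phi_x$.

Finally, let $\Phi_x(v)\le T_f(x)+\frac M2\eta^2$ with $\eta\le\eta_0$. By (5.5), every step of the orbit of $v$ has length at most $\eta$. Then (5.6) with $N=0$ gives $\|v-\bar y\|\le(1+2M/\sigma)\eta$. This proves well-posedness.

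(b) We may assume $\Theta(L)>0$. By (5.3) with $\xi=0$ and $L'=L$, the quantities in (3.3) satisfy

$$\Delta=\frac{\langle A(u)h,h\rangle}\delta-\gamma\ge\frac{\Theta(L)}d-\gamma>0,\qquad\frac{\|A(x-y)h\|}\Delta=\frac{\|A(u)h\|}{\langle A(u)h,h\rangle-\gamma\delta}\le K_L(d).$$

Since $\{d_C\le d\}$ is convex, Proposition 3.3 gives (b).

(c) Let $L_1<L$ and $(u,\nu,h)\in\mathcal T_{L_1}$. Put $x=du$ and $S=\nu^\perp$, so that $d_S(x)=d$. Write $\nabla\rho(x)=q+\lambda\nu$ with $\|q\|\le L_1$. Convexity of $\rho$ gives $\rho(x-v)\ge\rho(x)-\langle q,v\rangle$ on $S$, and hence (3.4). In Proposition 3.4 we have

$$A(x)=A(u)/d,\qquad\Delta=\big(\langle A(u)h,h\rangle-\gamma d\big)/d.$$

If $\gamma d>\Theta(L)$, Lemma 5.1 allows us to choose $L_1$ and the triple so that $\Delta<0$. This gives an arc of minimizers. If $\gamma d<\Theta(L)$, then $\Delta>0$, and the resulting moduli have supremum $\sup_{L_1<L}K_{L_1}(d)=K_L(d)$. ∎

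Theorem 5.3 and Lemma 5.1 identify the smooth dynamics for which a result like [10, Theorem 5.2] holds.

**Corollary 5.4.** *Assume* (H), *$0<L<\alpha$, and $\gamma>0$. There exists $R>0$ such that $\Pi_f$ is single-valued on $\{d_C<R\}$ for all $f\in\mathcal F(L,\gamma,0)$ if and only if the normal curvatures of the boundary of $G$ are bounded away from zero.*

We close by noting that the restriction $L<1$ for the ball cannot be relaxed. Let $G=\mathbb B_X$, let $h$ be a unit vector, and put $f(sh)=s$ on $C=\mathbb Rh$ and $f=+\infty$ elsewhere. This function is convex and $1$-Lipschitz on $C$, and

$$\Phi_x(sh)=s+\sqrt{(\langle x,h\rangle-s)^2+d_C(x)^2}.$$

The infimum equals $\langle x,h\rangle$. Hence $\Pi_f(x)$ is a half-line for $x\in C$ and is empty for every $x\notin C$.
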